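# Sharp proximal tolerances for a bounded-step conjugate gradient algorithm in nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
Liu and Feng minimize a nonsmooth convex function by applying a conjugate gradient method with Wolfe line search to its Moreau–Yosida regularization, evaluated with errors $\delta_k\to0$. We ask how fast $\delta_k$ must decrease. For nonincreasing tolerances and bounded steplengths, the computed values tend to the infimum of every convex function on $\mathbb R^n$, $n\ge2$, provided that $\sum k^{-1}(k\delta_k)^{-n/(n+4)}=\infty$. For $\delta_k=(\log k)^b/k$ this means $b\le1+4/n$, so the threshold depends on the dimension. Under quadratic growth the iterates converge if $\sum\sqrt{\delta_k/k}<\infty$, which is much weaker than the classical condition $\sum\sqrt{\delta_k}<\infty$. A corresponding condition is obtained for every order of growth. When $\delta_k$ is a power of $k$ times a monotone slowly varying factor, each condition is also necessary, in the worst case over admissible proximal points and bounded Wolfe steps. The results hold for all directions with the sufficient descent and trust region properties, and for the inexact proximal point method with a descent test.

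**Keywords** Conjugate gradient · Moreau–Yosida regularization · Inexact proximal point · Global convergence · Nonsmooth

**Mathematics Subject Classification** 90C25 · 65K05

## 1 Introduction

We study the problem

$$\min\{q(x)\mid x\in\mathbb R^n\},\tag{1}$$

where $q:\mathbb R^n\to\mathbb R$ is convex and need not be differentiable. A typical instance is the image restoration model

$$\min_{x\in\mathbb R^n}\|Ax-b\|^2+\lambda\|Dx\|_1,\qquad\lambda>0.\tag{2}$$

Throughout, $\|\cdot\|$ is the Euclidean norm.

Liu and Feng [1] apply their conjugate gradient method BPRP to the Moreau–Yosida regularization of $q$. Each evaluation requires a proximal subproblem, which is solved to accuracy $\delta_k$. Their only requirement on the decay of $\delta_k$ is that it tend to zero, and their convergence theorem states that the gradients tend to zero and that accumulation points are optimal.

Two matters remain undecided. If the level sets are unbounded, there may be no accumulation point, and a sequence with vanishing gradients need not be minimizing [2]. If the solution is not unique, there may be many accumulation points. We therefore ask: *how fast must $\delta_k$ decrease for the values to reach the infimum, and how fast for the iterates to converge?*

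The answer depends on a particular feature of [1]. Its line search tests the computed values and makes no allowance for their errors. This restricts what the errors can do, and it permits tolerances that the usual perturbation analysis excludes. For nonincreasing $\delta_k$, bounded steplengths and $n\ge2$, we prove the following.

- The computed values tend to $\inf q$ whenever $\sum k^{-1}(k\delta_k)^{-n/(n+4)}=\infty$. Neither bounded level sets nor a minimizer is needed.
- If $q$ grows with order $p\ge2$ away from its solution set, the iterates have finite length and converge whenever $\sum k^{-1/2}\delta_k^{p/(4(p-1))}<\infty$. For model (2), $\delta_k=k^{-1}(\log k)^{-b}$ with $b>2$ is enough.
- For regular tolerances, defined in Sect. 4, neither condition can be weakened. When one fails, admissible proximal points and Wolfe steps can be chosen so that its conclusion fails. This holds for BPRP and for every other direction rule with the same two structural properties.

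Section 2 describes the algorithm and earlier work. Section 3 proves the convergence theorems. Section 4 gives the matching counterexamples and shows that convergence of the iterates requires a restriction on the steplengths. Section 5 discusses the scope of the results.

## 2 Inexact regularization

For $\chi>0$, the Moreau–Yosida regularization of $q$ is

$$F(x)=\min_{r\in\mathbb R^n}\Theta(r,x),\qquad \Theta(r,x)=q(r)+\frac1{2\chi}\|r-x\|^2.$$

We take $\chi=1$. The general case reduces to this one on multiplying $q$, the tolerances, the gradients and the directions by $\chi$, and dividing the steplengths by $\chi$.

Let $\ell(x)$ be the minimizer of $\Theta(\cdot,x)$. We use the following standard facts [3].

(i) $F$ is convex, $\inf F=\inf q$, and $F$ and $q$ have the same minimizers.

(ii) $\nabla F(x)=x-\ell(x)\in\partial q(\ell(x))$, and $\nabla F$ is $1$-Lipschitz.

(iii) Since $\Theta(\cdot,x)$ is $1$-strongly convex, for every $r$ and every $w\in\partial q(r)$,

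$$\tfrac12\|r-\ell(x)\|^2\le\Theta(r,x)-F(x)\le\tfrac12\|w+r-x\|^2.\tag{3}$$

At the iterate $x_k$, an inner solver returns a point $\ell_k$ such that

$$F_k:=\Theta(\ell_k,x_k)\le F(x_k)+\delta_k.\tag{4}$$

The computed gradient is $h_k=x_k-\ell_k$, and the true gradient is $g_k=\nabla F(x_k)$. By (3),

$$\|h_k-g_k\|\le\varepsilon_k:=\sqrt{2\delta_k}.\tag{5}$$

This model of inexactness was used by Fukushima and Qi [4]. Conjugate gradient methods built on the regularization include [1, 5] and the recent [6].

The classical condition for convergence of inexact proximal iterates is Rockafellar's [7], which here reads $\sum\sqrt{\delta_k}<\infty$. Frankel, Garrigos and Peypouquet [8] combine sufficient decrease with the Kurdyka–Łojasiewicz inequality, and they also require summable gradient errors. For function values, the bound of Schmidt, Le Roux and Bach [9] for averaged iterates tends to zero when a minimizer exists and $\sum_{i\le k}\sqrt{\delta_i}=o(\sqrt k)$. For monotone tolerances this is $\delta_k=o(1/k)$. Criteria that demand a stronger certificate than (4), such as an approximate subgradient, are compared in [10] and are not considered here.

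We analyze the following scheme.

---

**Algorithm 1** Inexact descent on $F$

**Step 0.** Choose $0<\mu<\nu<1$, $0<z\le c$ and $0<\alpha_-\le\alpha_+<\infty$. Choose $x_0$ and $\ell_0$ satisfying (4), and set $k=0$.

**Step 1.** Choose a direction $d_k$ with the sufficient descent and trust region properties

$$h_k^Td_k\le-z\|h_k\|^2,\qquad\|d_k\|\le c\|h_k\|.\tag{6}$$

**Step 2.** Find $\alpha_k\in(0,\alpha_+]$, $x_{k+1}=x_k+\alpha_kd_k$ and $\ell_{k+1}$ such that (4) holds at $k+1$,

$$F_{k+1}\le F_k+\mu\alpha_kh_k^Td_k,\tag{7}$$

and either $\alpha_k\ge\alpha_-$ or

$$h_{k+1}^Td_k\ge\nu h_k^Td_k.\tag{8}$$

**Step 3.** Increase $k$ by one and go to Step 1.

---

A *run* is an infinite sequence produced in this way. A *Wolfe run* is a run in which $h_k\neq0$ and (8) holds for every $k$. A *direction rule* is any way of selecting $d_k$, subject to (6), from the data available at iteration $k$.

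The BPRP direction satisfies (6) by [1, Lemma 1 and (26)], and (7)–(8) is the line search of [1, Algorithm 2]. Thus the nonterminating executions of that algorithm with bounded steplengths are the Wolfe runs of one direction rule.

The alternative $\alpha_k\ge\alpha_-$ allows a step to be taken without any accuracy beyond (4). Indeed, for $\alpha=2(1-\mu)z/c^2$,

$$\Theta(\ell_k,x_k+\alpha d_k)=F_k+\alpha h_k^Td_k+\tfrac12\alpha^2\|d_k\|^2\le F_k+\mu\alpha h_k^Td_k.$$

If this $\alpha$ lies in $[\alpha_-,\alpha_+]$, it suffices to take for $\ell_{k+1}$ the better of $\ell_k$ and the output of the inner solver.

The scheme also contains the *proximal point method with a descent test*,

$$x_{k+1}=\ell_k,\qquad\Theta(\ell_k,x_k)\le\min\{F(x_k)+\delta_k,\ q(x_k)\}.\tag{9}$$

Here $d_k=-h_k$ and $\alpha_k=1$. Condition (7) holds with $\mu=1/2$ because $F_{k+1}\le q(\ell_k)=F_k-\frac12\|h_k\|^2$.

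**Assumption 1** The tolerances $\delta_k$ are positive and nonincreasing, and they tend to zero.

This assumption is in force throughout. We write $s_k=x_{k+1}-x_k$. The letter $C$ denotes positive constants that may depend on $q$ and on the run, but not on the indices.

**Lemma 1** *Every run satisfies*

$$F_k-F_{k+1}\ge\frac{\mu z}{c}\|h_k\|\|s_k\|\ge\frac{\mu z}{c^2\alpha_+}\|s_k\|^2.\tag{10}$$

*Moreover, there are constants $K,\kappa>0$ such that*

$$\|g_k\|>K\varepsilon_k\quad\Longrightarrow\quad F_k-F_{k+1}\ge\kappa\|g_k\|^2.\tag{11}$$

*Proof* By (6) and (7), $F_k-F_{k+1}\ge\mu z\alpha_k\|h_k\|^2$ and $\|s_k\|\le c\alpha_k\|h_k\|$. This gives (10).

Let $K=1+4c/((1-\nu)z)$ and suppose that $\|g_k\|>K\varepsilon_k$. By (5), $\|h_k\|>(K-1)\varepsilon_k$ and $\|h_k\|\ge\|g_k\|/2$. If (8) holds, then

$$(1-\nu)z\|h_k\|^2\le(h_{k+1}-h_k)^Td_k\le\big(c\alpha_k\|h_k\|+2\varepsilon_k\big)c\|h_k\|,$$

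so $\alpha_k\ge(1-\nu)z/(2c^2)$. Otherwise $\alpha_k\ge\alpha_-$. In both cases (11) follows. □

## 3 Global convergence

The dimension enters through a packing estimate. Its proof uses the device, due to Dudley [11] and Bronshtein and Ivanov [12], of passing to an outer parallel body.

**Lemma 2** *Let $u_1,u_2,\dots$ be a bounded sequence in $\mathbb R^d$, $d\ge1$. Suppose that $\|e_j\|\le1$, $a_j>0$, and $e_j^T(u_j-u_i)\ge a_j$ for all $i>j$. Then $\sum a_j^{(d+1)/2}<\infty$.*

*Proof* Each $e_j$ is nonzero, so we may normalize it. After rescaling, we may also assume $a_j\le1$. Consider the caps

$$D_j=\{x:\ \|x-u_j\|\le1,\ e_j^T(x-u_j)>1-a_j\}.$$

If $i>j$ and $x\in D_i$, then $e_j^T(x-u_j)\le1+e_j^T(u_i-u_j)\le1-a_j$. Hence the caps are disjoint, and they lie in a bounded set. The cap $D_j$ contains a cylinder of height $a_j/2$ and radius $\sqrt{a_j/2}$. Adding the volumes proves the claim. □

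**Theorem 1** *Let $n\ge2$, let $q:\mathbb R^n\to\mathbb R$ be convex, and suppose that*

$$\sum_{k\ge1}\frac1{k\,(k\delta_k)^{n/(n+4)}}=\infty.\tag{12}$$

*Then, along every run, $F_k$, $F(x_k)$ and $q(\ell_k)$ tend to $\inf q\in[-\infty,\infty)$.*

*Proof* Put

$$\vartheta=\frac{2n}{n+4},\qquad I_j=\{k:4^j\le k<4^{j+1}\},\qquad A_j=(4^j\delta_{4^j})^{-1/2}.\tag{13}$$

For $k\in I_j$ we have $A_j^2/4\le(k\delta_k)^{-1}\le4A_{j+1}^2$. Thus (12) is equivalent to $\sum A_j^\vartheta=\infty$.

The sequence $F_k$ is nonincreasing, and $F(x_k)$ and $q(\ell_k)$ lie between $\inf q$ and $F_k$. Suppose that $F_\infty=\lim F_k>\inf q$. We shall show that $\sum A_j^\vartheta<\infty$.

Translate the origin so that $F(0)=F_\infty-4\Delta$ with $\Delta>0$. By (4), $|F(x_k)-F_\infty|\le\Delta/2$ for large $k$. For large $i,k$ and $0\le\lambda\le1/2$, convexity gives

$$F(\lambda x_i)\le\tfrac12\big(F(0)+F(x_i)\big)\le F(x_k)-\Delta.$$

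By the gradient inequality,

$$g_k^T(x_k-\lambda x_i)\ge\Delta,\qquad\text{and in particular}\qquad\|g_k\|\|x_k\|\ge\Delta.\tag{14}$$

**Part 1: growth of the iterates.** Let

$$E_j=\Big(\sum_{k\in I_j}\|s_k\|^2\Big)^{1/2},\qquad b_j=2^{-j}\max_{k\in I_j}\|x_k\|.$$

By (10), $\sum E_j^2<\infty$. The Cauchy–Schwarz inequality gives

$$b_j\le2^{-j}\|x_1\|+2\sum_{i\le j}2^{i-j}E_i.$$

The convolution of a summable sequence with a square summable one is square summable. Hence $\sum b_j^2<\infty$.

**Part 2: a small gradient in every late block.** Let $j$ be large. If $\|g_k\|>K\varepsilon_k$ throughout $I_j$, then (11) and (14) show that $F_k$ decreases by at least $3\kappa\Delta^2/b_j^2$ over this block. Since $b_j\to0$, this happens for only finitely many $j$.

From now on consider only large $j$, and choose $k(j)\in I_j$ with $\|g_{k(j)}\|\le K\varepsilon_{k(j)}$. Define

$$\rho_j=\|x_{k(j)}\|_\infty,\qquad u_j=\frac{x_{k(j)}}{\rho_j},\qquad a_j=\frac{\Delta}{\rho_j\|g_{k(j)}\|}.$$

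Then $\rho_j\to\infty$ by (14). Since $\|g_{k(j)}\|\le K\sqrt{2\delta_{4^j}}$,

$$A_j\le C\,a_j\,2^{-j}\rho_j.\tag{15}$$

**Part 3: packing the directions.** The sets $S_m=\{j:2^m\le\rho_j<2^{m+1}\}$ are finite. For each nonempty $S_m$, let $j(m)$ maximize $a_j$ over $S_m$. Divide these values of $m$ into $4n$ classes, according to the parity of $m$ and a facet of $[-1,1]^n$ containing $u_{j(m)}$.

If $m<m'$ belong to one class, then $\lambda=\rho_{j(m)}/\rho_{j(m')}\le1/2$. With this $\lambda$, (14) becomes

$$\frac{g_{k(j(m))}^T}{\|g_{k(j(m))}\|}\big(u_{j(m)}-u_{j(m')}\big)\ge a_{j(m)}.$$

The points of a class lie in a bounded part of a hyperplane. Project the normalized gradients onto the parallel subspace and apply Lemma 2, with $d=n-1$, to each infinite class. This yields

$$\sum_m a_{j(m)}^{n/2}<\infty.$$

**Part 4: summation.** Let $i(m)=\min S_m$. These indices are distinct, and $2^{m-i(m)}\le b_{i(m)}$. By (15),

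$$\sum_{j\in S_m}A_j^\vartheta\le C\,a_{j(m)}^\vartheta\sum_{j\ge i(m)}2^{(m-j)\vartheta}\le C\,a_{j(m)}^\vartheta\, b_{i(m)}^\vartheta.$$

Since $2\vartheta/n+\vartheta/2=1$, Hölder's inequality gives

$$\sum_m\sum_{j\in S_m}A_j^\vartheta\le C\Big(\sum_ma_{j(m)}^{n/2}\Big)^{2\vartheta/n}\Big(\sum_jb_j^2\Big)^{\vartheta/2}<\infty.$$

This contradicts (12). □

We next consider the iterates themselves, under an additional assumption.

**Assumption 2** The set $X^*$ of minimizers of $q$ is nonempty, with minimum value $q^*$. There is $p\ge1$ such that, for every $t>q^*$ and some $\kappa_t>0$,

$$q(x)-q^*\ge\kappa_t\operatorname{dist}(x,X^*)^p\qquad\text{whenever }q(x)\le t.$$

Define

$$\beta=\frac12\quad(1\le p\le2),\qquad\qquad\beta=\frac p{4(p-1)}\quad(p\ge2).$$

**Theorem 2** *Suppose that Assumption 2 holds and that*

$$\sum_{k\ge1}\frac{\delta_k^\beta}{\sqrt k}<\infty.\tag{16}$$

*Then every run satisfies $\sum\|s_k\|<\infty$, and $x_k$ converges to a solution of (1).*

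The first case below is the usual Łojasiewicz argument [13, 14]. The gain over summable errors comes from the second.

*Proof* The distance to $X^*$ is bounded on each sublevel set. Hence growth of order $p<2$ implies growth of order $2$, and we may assume $p\ge2$. Put $\theta=1-1/p$ and $v_k=F_k-q^*$.

Let $y=\ell(x_k)$. Then $g_k\in\partial q(y)$ and $q(y)+\frac12\|g_k\|^2=F(x_k)\le F_0$. Therefore $g_k$ is bounded, and

$$q(y)-q^*\le\|g_k\|\operatorname{dist}(y,X^*)\le C\|g_k\|\,(q(y)-q^*)^{1/p}.$$

It follows that $q(y)-q^*\le C\|g_k\|^{1/\theta}$. Since $1/\theta\le2$, (4) and (5) give

$$v_k\le q(y)-q^*+\tfrac12\|g_k\|^2+\delta_k\le C\big(\|h_k\|+\varepsilon_k\big)^{1/\theta}.\tag{17}$$

Case (i): $\|h_k\|\ge\varepsilon_k$. Here $v_k\ge\frac12\|h_k\|^2>0$ and $v_k^\theta\le C\|h_k\|$. By (10) and the concavity of $t^{1/p}$,

$$\|s_k\|\le C\,\frac{v_k-v_{k+1}}{v_k^\theta}\le Cp\,\big(v_k^{1/p}-v_{k+1}^{1/p}\big).$$

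Since $v_k$ is nonincreasing, these steps have finite total length.

Case (ii): $\|h_k\|<\varepsilon_k$. Now (17) gives $v_k\le C\delta_k^{2\beta}$. Let $J_j$ be the set of such indices in $[2^j,2^{j+1})$. If it is nonempty, the Cauchy–Schwarz inequality and (10) give

$$\sum_{k\in J_j}\|s_k\|\le2^{j/2}\Big(\sum_{k\ge\min J_j}\|s_k\|^2\Big)^{1/2}\le C\,2^{j/2}\sqrt{v_{\min J_j}}\le C\,2^{j/2}\delta_{2^j}^\beta.$$

The last expression is summable in $j$ by (16) and Cauchy condensation.

Thus $x_k$ converges to some $\bar x$. If $\nabla F(\bar x)\ne0$, then (11) forces $F_k\to-\infty$, which is impossible. Hence $\bar x\in X^*$. □

A convex piecewise linear-quadratic function with a minimizer satisfies Assumption 2 with $p=2$ [15]. This covers model (2). A convex semialgebraic function with a nonempty compact solution set satisfies it for some $p$, by the Łojasiewicz inequality (see [14]). Since $\beta>1/4$, the choice $\delta_k=O(k^{-2})$ is sufficient for all such functions, although it need not satisfy Rockafellar's condition.

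The descent test is essential to this improvement. Without it, $q\equiv0$ on $\mathbb R$ admits the proximal iteration $x_{k+1}=x_k+\sqrt{2\delta_k}$, which converges only if $\sum\sqrt{\delta_k}<\infty$.

## 4 Counterexamples

We call the tolerances *regular* if they satisfy Assumption 1 and, for large $k$,

$$\delta_k=k^{-\omega}\lambda_k,\qquad\omega\ge0,\qquad\lambda_k\text{ is monotone},\qquad\lambda_{2k}/\lambda_k\to1.$$

This includes all tolerance sequences that are eventually of the form $k^{-\omega}(\log k)^b(\log\log k)^{b'}$.

A positive sequence $m_j$ is called *slow* if $m_{j+1}/m_j\to1$. In that case $m_j=2^{o(j)}$. To *interpolate* a positive sequence given at certain indices means to make its logarithm affine between consecutive such indices.

### 4.1 Prescribed proximal points

The next lemma lets us construct runs without knowing the direction rule. Put

$$\eta=\min\Big\{\frac{\nu z}c,\ \frac{z^2}{4c^2}\Big\}\le\frac14 .$$

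A *track* consists of points $P_k$ and numbers $H_k>0$ that satisfy, for all large $k$,

$$(1-\eta)H_k\le H_{k+1}\le H_k,\qquad\|P_{k+1}-P_k\|\le\eta H_k,\tag{18}$$

$$q(P_k)-q(P_{k+1})\ge3H_k^2,\tag{19}$$

$$\Theta(P_k,x)\le F(x)+\delta_k\quad\text{whenever }\|x-P_k\|\le H_k.\tag{20}$$

By (3), condition (20) holds if some $w\in\partial q(P_k)$ satisfies $\frac12(\|w\|+H_k)^2\le\delta_k$.

**Lemma 3** *Given a track, one can delete finitely many initial terms and renumber it so that the following holds. For every direction rule there is a Wolfe run with*

$$\ell_k=P_k,\qquad\|h_k\|=H_k,\qquad z/c^2\le\alpha_k\le3/z.$$

*In addition, $x_k=P_k$ is a run of (9).*

*Proof* Since $\delta_k$ is nonincreasing, renumbering preserves (20). We may thus assume that (18)–(20) hold for all $k\ge0$. Choose $x_0$ with $\|x_0-P_0\|=H_0$.

Suppose that $h_k=x_k-P_k$ has norm $H_k$, and let the rule supply $d_k$. Put

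$$\xi=P_{k+1}-P_k,\qquad\alpha^*=-\frac{h_k^Td_k}{\|d_k\|^2}\ge\frac z{c^2}.$$

By (6),

$$\|h_k+\alpha^*d_k\|\le\sqrt{1-z^2/c^2}\,H_k\le(1-2\eta)H_k.$$

Hence $\|h_k+\alpha^*d_k-\xi\|\le(1-\eta)H_k\le H_{k+1}$. By continuity there is $\alpha_k\ge\alpha^*$ with

$$\|h_k+\alpha_kd_k-\xi\|=H_{k+1}.$$

Take this steplength and set $\ell_{k+1}=P_{k+1}$. Then $h_{k+1}=h_k+s_k-\xi$ has norm $H_{k+1}$, and (4) follows from (20).

We have $\|s_k\|\le H_k+H_{k+1}+\|\xi\|\le3H_k$ and $\|d_k\|\ge zH_k$. Therefore $\alpha_k\le3/z$. By (18) and (19),

$$F_{k+1}-F_k\le-3H_k^2\le h_k^Ts_k\le\mu h_k^Ts_k,$$

which is (7). Finally,

$$h_{k+1}^Td_k=(\alpha_k-\alpha^*)\|d_k\|^2-\xi^Td_k\ge-\eta cH_k^2\ge-\nu zH_k^2\ge\nu h_k^Td_k,$$

which is (8).

For (9), take $x_k=P_k$ and $\ell_k=P_{k+1}$. Then $\|x_k-\ell_k\|\le\eta H_k\le H_{k+1}$. The two bounds in (9) follow from (20) and (19). □

### 4.2 Function values

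We need a converse to Lemma 2 in which consecutive caps overlap, so that a continuous path can pass through them.

**Lemma 4** *Let $n\ge2$ and $1\ge a_1\ge a_2\ge\dots>0$, with $\sum a_j^{n/2}<\infty$. There are bounded sequences $(U_j)_{j\ge0}$ and $(V_j)_{j\ge1}$ in $\mathbb R^n$ such that*

$$V_j^TU_{j-1}\ge a_j,\qquad V_j^TU_j\ge a_j,\qquad V_j^TU_i\le0\quad(i>j).\tag{21}$$

*Proof* We list points $y_1,y_2,\dots$ of $[0,1]^{n-2}$ in successive layers. Suppose that layer $l$ begins at index $j_l$. Put

$$N_l=\lfloor a_{j_l}^{-1/2}\rfloor,\qquad\sigma_l=1/N_l,\qquad\text{so that}\qquad a_{j_l}\le\sigma_l^2\le4a_{j_l}.$$

The layer lists every point of the grid $\{0,\sigma_l,\dots,1\}^{n-2}$ once, with consecutive points at distance $\sigma_l$. It begins at the corner where the previous layer ended, or at $0$ for the first layer, and it ends at a corner. Such a listing is obtained by induction on the dimension, traversing successive slices alternately forwards and backwards. For $n=2$, each layer consists of the single point of $\mathbb R^0$.

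We claim that $\sum\sigma_l^2<\infty$. Layer $l$ has at least $a_{j_l}^{-(n-2)/2}$ points. If $a_{j_{l+1}}\ge a_{j_l}/2$, it therefore contributes at least $2^{-n/2}a_{j_l}$ to $\sum a_j^{n/2}$. Otherwise $a_{j_l}\le2(a_{j_l}-a_{j_{l+1}})$. Summing over both kinds of layer proves the claim.

For $j$ in layer $l$, put $\sigma(j)=\sigma_l$ and $t_j=2\sum_{l'\ge l}\sigma_{l'}^2$. Set $y_0=y_1$ and $t_0=t_1$. Define

$$U_j=\big(y_j,\ t_j-\|y_j\|^2,\ 1\big),\qquad V_j=\big(y_{j-1}+y_j,\ 1,\ \sigma(j)^2-t_j-y_{j-1}^Ty_j\big).$$

These sequences are bounded, and

$$V_j^TU_i=\sigma(j)^2+t_i-t_j-(y_i-y_{j-1})^T(y_i-y_j).$$

For $i\in\{j-1,j\}$ this is at least $\sigma(j)^2\ge a_j$.

Now let $i>j$. If $i$ is in the same layer as $j$, then $t_i=t_j$. The points $y_{j-1}$ and $y_j$ are equal or adjacent in the grid of that layer, and $y_i$ is a different grid point. The last inner product is then at least $\sigma(j)^2$.

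If $i$ is in a later layer, then $t_i-t_j\le-2\sigma(j)^2$, while the inner product is at least $-\|y_j-y_{j-1}\|^2/4\ge-\sigma(j)^2/4$. In both cases $V_j^TU_i\le0$. □

**Theorem 3** *Let $n\ge2$, and suppose that the tolerances are regular and violate (12). There is a convex function $q:\mathbb R^n\to\mathbb R$ with $\min q=0$ such that every direction rule has a Wolfe run with $z/c^2\le\alpha_k\le3/z$ and $F(x_k)\to1$. Method (9) also has a run with $F(x_k)\to1$.*

*Proof* In the notation (13), $\sum A_j^\vartheta<\infty$ and $A_j=2^{(\omega-1)j}\lambda_{4^j}^{-1/2}$ for large $j$. Hence $\omega\le1$.

There is a nonincreasing, slow, summable sequence $m_j\in(0,1]$ with $m_j\ge A_j^\vartheta$ for large $j$. If $\omega<1$, take $m_j=j^{-2}$. If $\omega=1$, take $m_j=A_j^\vartheta$ with finitely many terms modified.

**The function.** Apply Lemma 4 with $a_j=m_j^{2/n}$, and let $B$ bound all $\|U_j\|$ and $\|V_j\|$. Put

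$$M=2(3B+1),\qquad R_j=M2^j\sqrt{m_j},\qquad W_j=\frac{V_j}{a_jR_j}.$$

Then $a_jR_j=M2^jm_j^{1/\vartheta}$. The ratio of consecutive terms tends to $2$, so $W_j\to0$. Also,

$$\frac1{a_jR_j}\le\frac{\sqrt{\delta_{4^j}}}{M}\qquad\text{for large }j.\tag{22}$$

Define

$$q(x)=\max\Big\{0,\ \sup_jW_j^Tx\Big\}.$$

This function is finite, convex and positively homogeneous, with $q(0)=\min q=0$. Where $q>0$, the supremum is attained and a maximizing $W_i$ is a subgradient.

**A path on the level set.** On the segment $[U_{j-1},U_j]$, (21) gives $q\ge1/R_j$. Let $\Gamma_j$ be the curve obtained from this segment by the map $U\mapsto U/q(U)$. The curves $\Gamma_j$ join end to end, and $q=1$ and $\|x\|\le BR_j$ on $\Gamma_j$.

Since $q$ is convex, $1/q$ is unimodal along the segment, and its total variation is at most $2R_j$. Consequently

$$\operatorname{length}(\Gamma_j)\le R_j\|U_j-U_{j-1}\|+2BR_j\le4BR_j.$$

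By (21), only indices $i\ge j-1$ can be maximizing on $\Gamma_j$. For large $j$, every positive multiple of a point of $\Gamma_j$ therefore has a subgradient $w$ with

$$\|w\|\le\frac{3B}{a_jR_j}.\tag{23}$$

**The track.** Place points $Q_k$, $4^j\le k\le4^{j+1}$, at equal arclength along $\Gamma_j$, from its first point to its last. Let $\Lambda=16B/\eta$, set $H_{4^j}=\Lambda4^{-j}R_j$, and interpolate.

Since $H_{4^{j+1}}/H_{4^j}\to1/2$, the sequence $H_k$ is eventually decreasing and $H_{k+1}/H_k\to1$. For large $j$ and $k\in I_j$ we have $H_{4^j}/3\le H_k\le H_{4^j}$. It follows that

$$\|Q_{k+1}-Q_k\|\le\frac{\eta}{4}H_k,\qquad R_jH_k\le\Lambda M^2m_j,\qquad\sum_{k\in I_j}H_k^2\le3\Lambda^2M^2m_j.\tag{24}$$

In particular $\sum H_k^2<\infty$. Put

$$\tau_k=1+3\sum_{i\ge k}H_i^2,\qquad P_k=\tau_kQ_k.$$

Then $q(P_k)=\tau_k$, so (19) holds. For large $j$ and $k\in I_j$, (24) and $m_j\to0$ give

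$$\|P_{k+1}-P_k\|\le2\|Q_{k+1}-Q_k\|+3BR_jH_k^2\le\eta H_k.$$

Thus (18) holds.

Since $a_j\le1$ and $R_jH_k\to0$, we also have $H_k\le1/(a_jR_j)$ eventually. Regularity and $\omega\le1$ give $\delta_{4^j}\le5\delta_k$ for large $j$ and $k\in I_j$. By (22) and (23),

$$\tfrac12\big(\|w\|+H_k\big)^2\le\frac{(3B+1)^2}{2M^2}\,\delta_{4^j}=\frac{\delta_{4^j}}8\le\delta_k.$$

This proves (20). Along the runs supplied by Lemma 3, $q(\ell_k)\to1$ and $h_k\to0$. Hence $F_k\to1$ and $F(x_k)\to1$. □

### 4.3 Iterates

We use the Abel–Dini theorem: if a positive series $\sum e_k$ diverges and has partial sums $T_k$, then $\sum e_k/T_k=\infty$ and $\sum e_k/T_k^2<\infty$. The symbol $\asymp$ means equality up to positive constant factors.

**Lemma 5** *Let the tolerances be regular, let $\zeta\ge0$ and $\gamma>0$, and suppose that $\sum k^{-\zeta}\delta_k^\gamma=\infty$. There is a nonincreasing slow sequence $e_k$ such that*

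$$\sum e_k=\infty,\qquad e_k=o(k^{-\zeta}\delta_k^\gamma),\qquad e_k=k^{-1+o(1)},\qquad\sum_{i\ge k}e_i^2\asymp ke_k^2.$$

*Proof* By condensation, the numbers $L_j=2^{(1-\zeta)j}\delta_{2^j}^\gamma$ have a divergent sum. Their consecutive ratios converge, and the limit must be at least $1$. Hence $\min\{L_j,1\}$ is slow and has a divergent sum.

Dividing this sequence by its partial sums gives a slow sequence $L'_j=o(L_j)$ with $\sum L'_j=\infty$. Set $e_{2^j}=2^{-j}L'_j$ and interpolate. Since $e_{2^{j+1}}/e_{2^j}\to1/2$, the result is slow and eventually decreasing. Changing finitely many terms makes it nonincreasing.

For $2^j\le k<2^{j+1}$ we have $e_k\asymp2^{-j}L'_j$ and $k^{-\zeta}\delta_k^\gamma\asymp2^{-j}L_j$. These relations give the first three assertions. The fourth follows from $\sum_{i\ge j}2^{-i}(L'_i)^2\asymp2^{-j}(L'_j)^2$. □

**Theorem 4** *Let $n\ge2$ and let the tolerances be regular.*

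*(i) If $p\ge1$ and (16) fails, let $q(x)=\max\{\|x\|_\infty-1,0\}^p$. This function satisfies Assumption 2, and every direction rule has a Wolfe run with $z/c^2\le\alpha_k\le3/z$ whose accumulation points fill the boundary of a square. Method (9) has a run with the same accumulation points.*

*(ii) If $\sum\sqrt{\delta_k}=\infty$, such runs exist for some convex $q$ with bounded level sets.*

*Proof* Let $\psi$ be a periodic arclength parametrization of the boundary of the square $[-1,1]^2$ in the plane of the first two coordinates. In each case we construct a nonincreasing slow sequence $H_k\to0$ with $\sum H_k=\infty$, and numbers $r_k\downarrow0$ with $r_k-r_{k+1}=o(H_k)$. We then set

$$P_k=(1+r_k)\psi(\phi_k),\qquad\phi_{k+1}-\phi_k=\frac{H_k}{\sum_{i\le k}H_i}.$$

It follows that $\|P_{k+1}-P_k\|=o(H_k)$, so (18) holds. Moreover, $\phi_k\to\infty$ with increments tending to zero. The accumulation points of $P_k$ therefore fill the boundary of the square. By Lemma 3, it remains to supply $H_k$ and $r_k$ and to check (19) and (20).

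Case (i). Assumption 2 holds because $\operatorname{dist}(x,[-1,1]^n)\le\sqrt n\max\{\|x\|_\infty-1,0\}$. Take for $H_k$ the sequence of Lemma 5 with $\zeta=1/2$ and $\gamma=\beta$. Put

$$v_k=3\sum_{i\ge k}H_i^2,\qquad r_k=v_k^{1/p}.$$

Then $q(P_k)=v_k$, which gives (19). Lemma 5 also gives $v_k=o(\delta_k^{2\beta})$ and $v_k=k^{-1+o(1)}$. Consequently $H_k=o(v_k^{1-1/p})$, and

$$r_k-r_{k+1}\le\frac{v_k-v_{k+1}}{v_k^{1-1/p}}=o(H_k).$$

If $p\ge2$, there is a subgradient at $P_k$ of norm $pv_k^{1-1/p}=o(\sqrt{\delta_k})$, and $H_k$ is smaller still. This proves (20). If $p<2$, we use $F\ge0$ instead. For $\|x-P_k\|\le H_k$,

$$\Theta(P_k,x)-F(x)\le v_k+\tfrac12H_k^2=o(\delta_k).$$

Case (ii). Take $e_k$ from Lemma 5 with $\zeta=0$ and $\gamma=1/2$, and let $T_k$ be its partial sums. Put

$$H_k=\frac{e_k}{T_k},\qquad r_k=3\sum_{i\ge k}\frac{e_i}{T_i^2}.$$

Then $H_k$ has the required properties, and $r_k-r_{k+1}=3H_k/T_k=o(H_k)$.

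Let $\varphi$ be the continuous function that vanishes on $(-\infty,0]$, has slope $e_k$ on $[r_{k+1},r_k]$, and has slope $e_1$ on $[r_1,\infty)$. It is convex and nondecreasing. Hence $q(x)=\varphi(\|x\|_\infty-1)$ is convex, and its level sets are bounded. We have

$$q(P_k)-q(P_{k+1})=e_k(r_k-r_{k+1})=3H_k^2,$$

which is (19). There is a subgradient at $P_k$ of norm $e_k$, and $e_k+H_k=o(\sqrt{\delta_k})$. This gives (20). □

### 4.4 Unbounded steplengths

The algorithm in [1] places no upper bound on $\alpha_k$. Without one, no choice of positive tolerances guarantees convergence of the iterates, even for a polyhedral function of one variable.

**Proposition 5** *Let $q(x)=\max\{|x|-1,0\}$ on $\mathbb R$. For any positive tolerances and any direction rule, there is a sequence satisfying (4) and (6)–(8), with $h_k\ne0$, that accumulates at both $1$ and $-1$.*

*Proof* Let $r_0=\min\{1/2,\delta_0\}$ and $r_{k+1}=\min\{r_k/2,\delta_{k+1}\}$. Take

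$$x_k=(-1)^k(1+r_k),\qquad\ell_k=(-1)^k(1+7r_k/8).$$

Then $h_k=(-1)^kr_k/8$ and $7r_k/8\le F_k\le r_k$. Since $F\ge0$, (4) holds.

By (6), $d_k$ is a positive multiple of $-h_k$, so some $\alpha_k>0$ leads from $x_k$ to $x_{k+1}$. As $|s_k|\le3$,

$$F_k+\mu h_ks_k\ge\tfrac78r_k-\tfrac38r_k\ge r_{k+1}\ge F_{k+1}.$$

This is (7), and (8) holds because $h_{k+1}d_k>0$. □

## 5 Discussion

For regular tolerances and $n\ge2$, Theorems 1–4 determine exactly how much proximal accuracy BPRP needs when its steplengths are bounded. They do the same for the proximal point method (9). For common choices of $\delta_k$, the thresholds are as follows.

| Conclusion | Convex objectives | Tolerance for large $k$ | Guaranteed if and only if |
|---|---|---|---|
| $F(x_k)\to\inf q$ | all, on $\mathbb R^n$ | $(\log k)^b/k$ | $b\le1+4/n$ |
| $x_k$ converges | growth of order $p\le2$ | $1/(k(\log k)^b)$ | $b>2$ |
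| $x_k$ converges | growth of order $p\ge2$ | $k^{-\omega}$ | $\omega>2-2/p$ |

The sufficient conditions do not require regularity. The counterexamples do, and they are worst-case statements. They select the proximal points among those allowed by (4), and the Wolfe steps from $[z/c^2,3/z]$. A particular inner solver, or a smaller bound on the steplengths, may behave better.

Theorem 4(ii) shows that, without a growth assumption, the descent test does not relax Rockafellar's condition for regular tolerances. The sufficiency of that condition is classical for (9) and is not treated here for other directions.
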